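\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}
\title{A Short Proof of the Chi-Square Limit of the Modified $M$ Test for High-Dimensional Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qayed and Han used a Koml\'os--Major--Tusn\'ady approximation for dependent data to find the null limit of their test for the equality of several high-dimensional covariance matrices. We give a direct proof from Burkholder's inequality and Lyapunov's central limit theorem. It needs weaker conditions on both the dependence and the dimension. With four moments, the dimension may tend to infinity at any rate.
\end{abstract}

\section{Introduction}

Procedures that pool several multivariate samples often require a common covariance matrix. For $k\geq2$ populations with $p\times p$ covariance matrices $\Sigma_1,\dots,\Sigma_k$ and sample sizes $n_1,\dots,n_k$, this leads to the hypotheses
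\begin{align}\label{H0}
H_0:\Sigma_1=\dots=\Sigma_k=\Sigma \quad\text{vs}\quad H_1:\Sigma_i\neq\Sigma_j \text{ for some } i\neq j.
\end{align}
The classical tests are those of Bartlett (1937) for $p=1$ and Box (1949) for fixed $p$, and both rely on normality. For large $p$, Schott (2007) and Srivastava and Yanagihara (2010) treated normal data, while Ahmad (2017) and Zheng et al.\ (2020) allowed other distributions.

Qayed and Han (2020) considered observations that are stretches of a stationary process with $r>2$ moments, and introduced a modification $L_k$ of Box's $M$ statistic. Their main result, Theorem 3.2 of that paper, states that $L_k$ is asymptotically $\chi^2_{k-1}$ under $H_0$ when $p\geq c(\max_i n_i)^{3r/(r-2)}$. Their proof, the only one we know of, first couples each observation with a Brownian motion by the Koml\'os--Major--Tusn\'ady (KMT) theorem of Berkes, Liu and Wu (2014). That is a deep result, which in turn uses Sakhanenko's strong approximation. The proof then computes Dirichlet moments, applies Stirling's formula, and carries the coupling error through powers whose order grows with the sample sizes.

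Our proof needs none of these steps. The statistic $L_k$ compares the sample variances of the coordinate sums of the observations. After normalization, such a sum is close to a sum of independent blocks $\xi_b$, and
\begin{align*}
\Big(\sum_b\xi_b\Big)^2=\sum_b\xi_b^2+2\sum_{b<b'}\xi_b\xi_{b'}.
\end{align*}
The first term on the right is nearly constant. The second contains no squares, so it has as many moments as the data, and Lyapunov's theorem applies to its independent copies. Expanding its square shows that its variance is asymptotically the one that normal theory requires. No Gaussian approximation of an individual observation is involved.

The ingredients have appeared elsewhere. The martingale decomposition from which we build the blocks is a two-sided form of the one used by Liu and Lin (2009) and Liu, Xiao and Wu (2013). Removing the diagonal of a quadratic form is familiar from Chen and Qin (2010). Xu, Zhang and Wu (2014, Corollary 2.6 and Proposition 4.1) observed that the off-diagonal part needs only $2+\delta$ moments, and bounded it by two applications of Burkholder's inequality, as we do. The last step is the classical large-sample expansion of Bartlett's statistic; see Box (1953). Our contribution is to combine these into a short proof of the theorem of Qayed and Han, under weaker hypotheses.

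Section 2 fixes the model and the statistic. Section 3 states the results, and Section 4 concludes. The proofs are given in full in the Appendix.

\section{The G-stationary process and the modified $M$ test}

Write $\|\cdot\|_q$ for the $L^q$ norm and $\Rightarrow$ for convergence in distribution. Let $(\varepsilon_t)_{t\in\mathbb Z}$ be i.i.d., let $G$ be measurable, and suppose that
\begin{align}\label{model}
X_j=G(\dots,\varepsilon_{j-1},\varepsilon_j,\varepsilon_{j+1},\dots),\qquad j\in\mathbb Z,
\end{align}
has mean zero and covariance function $\gamma(j)=\E(X_0X_j)$. Let $X_0^{[h]}$ be obtained from $X_0$ by replacing $\varepsilon_h$ with an independent copy. The dependence measure of Wu (2005) is $\delta_{h,q}=\|X_0-X_0^{[h]}\|_q$. We assume only that, for some $s\in(2,4]$ and with $a=1/2-1/s$,
\begin{align}\label{cond}
\|X_0\|_s<\infty,\qquad \sum_{h\in\mathbb Z}|h|^a\delta_{h,s}<\infty,\qquad
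\sigma^2:=\sum_{j\in\mathbb Z}\gamma(j)\in(0,\infty).
\end{align}

Qayed and Han call \eqref{model} G-stationary, with moment order $r>2$, if it satisfies all the hypotheses of Theorem 2.1 of Berkes, Liu and Wu (2014). These include $\|X_0\|_r<\infty$ and condition (2.3) of that paper:
\begin{align*}
\sum_{h\in\mathbb Z}|h|^{1/2-1/\alpha}\,\delta_{h,r}^{\,r/\alpha}<\infty\quad\text{for some }\alpha>r.
\end{align*}
For $s=\min(r,4)$ we have $a<1/2-1/\alpha$ and $\delta_{h,s}\leq\delta_{h,r}\leq(2\|X_0\|_r)^{1-r/\alpha}\delta_{h,r}^{\,r/\alpha}$. Hence \emph{every G-stationary process with $\sigma^2>0$ satisfies \eqref{cond} with $s=\min(r,4)$.}

The data are $k$ independent samples, with $k$ fixed. The $i$th sample consists of $n_i$ i.i.d.\ copies $(X^{(i)}_{1l},\dots,X^{(i)}_{pl})$, $1\leq l\leq n_i$, of the first $p$ terms of a process of the form \eqref{model}. The function $G$ and the law of $\varepsilon_0$ may depend on $i$. Let $\mathbf S_i$ be the sample covariance matrix, $\one=(1,\dots,1)$, $\nu_i=n_i-1$ and $\nu=\sum_i\nu_i$. Put
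\begin{align}\label{Shat}
\hat S_i=\one\mathbf S_i\one^T=\frac{p}{\nu_i}\sum_{l=1}^{n_i}\big(Y^{(i)}_l-\overline Y^{(i)}\big)^2,
\qquad Y^{(i)}_l=\frac1{\sqrt p}\sum_{j=1}^pX^{(i)}_{jl},
\end{align}
where $\overline Y^{(i)}$ is the average of the $Y^{(i)}_l$. The modified $M$ statistic is
\begin{align}\label{Lk}
L_k=\nu\log\Big(\frac1\nu\sum_{i=1}^k\nu_i\hat S_i\Big)-\sum_{i=1}^k\nu_i\log\hat S_i .
\end{align}
It may be given any value when some $\hat S_i$ is zero. By Theorem 3.1 below, the probability of that event tends to zero.

\section{Main results}

We state the limit law of $\hat S_i$ and then that of $L_k$. Let $n_{\min}=\min_in_i$, $n_{\max}=\max_in_i$ and
\begin{align*}
\beta=\frac{3(4-s)}{2(s-2)}\geq0 .
\end{align*}

\medskip\noindent
\textbf{Theorem 3.1.} \textit{Suppose that the $i$th process satisfies \eqref{cond}. If $n_i\to\infty$ and $p/n_i^{\beta}\to\infty$, then}
\begin{align}\label{Zi}
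Z_i:=\sqrt{\frac{\nu_i}{2}}\,\Big(\frac{\hat S_i}{\one\Sigma_i\one^T}-1\Big)\Rightarrow N(0,1).
\end{align}

\medskip\noindent
\textbf{Theorem 3.2.} \textit{Suppose that all $k$ processes satisfy \eqref{cond} and that $H_0$ holds. If $n_{\min}\to\infty$ and $p/n_{\max}^{\beta}\to\infty$, then $L_k\Rightarrow\chi^2_{k-1}$.}

\medskip
Nothing is assumed about the ratios of the sample sizes. For $s=\min(r,4)$ we have $\beta<3/(r-2)<3r/(r-2)$. In view of Section 2, Theorem 3.2 therefore contains the main theorem of Qayed and Han:

\medskip\noindent
\textbf{Corollary 3.1.} \textit{Let the $k$ processes be G-stationary with moment order $r>2$ and $\sigma^2>0$, and let $p\geq c\,n_{\max}^{3r/(r-2)}$ for a constant $c>0$. Under $H_0$, $L_k\Rightarrow\chi^2_{k-1}$ as $n_{\min}\to\infty$.}

\medskip\noindent
\textbf{Remark 3.1.} The statement in Qayed and Han (2020) prints the exponent as $3r/(2-r)$. Their introduction, proof and conclusion all have $3r/(r-2)$. Independence of the samples and $\sigma^2>0$ are implicit there: the first gives their Dirichlet law, and their Theorem 3.1 divides by $\sigma^2$. The next example shows that the result is false without $\sigma^2>0$, even if $\Sigma$ is positive definite.

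\medskip\noindent
\textbf{Example 1.} In every group let $X_j=\varepsilon_j-\varepsilon_{j-1}$, where the $\varepsilon_j$ are fair signs. Then $\delta_{h,r}=0$ for $|h|\geq2$ and $\Sigma$ is positive definite, but $\sigma^2=0$. The coordinate sum is $\varepsilon_p-\varepsilon_0$, and $(\varepsilon_p-\varepsilon_0)^2/2$ takes the values $0$ and $2$ with equal probability. The ordinary central limit theorem gives $Z_i\Rightarrow N(0,1/2)$, and the argument of A.3 gives $L_k\Rightarrow\frac12\chi^2_{k-1}$, however large $p$ is.

\section{Concluding remarks}

The null limit of $L_k$ follows from moment bounds and the central limit theorem for independent variables. Of the four dependence conditions (2.3)--(2.6) of Berkes, Liu and Wu, we use only a weakened form of the first. The requirement on the dimension also improves. For $r=3$, the condition $p\geq c\,n_{\max}^9$ is replaced by $p/n_{\max}^{3/2}\to\infty$, and for $r\geq4$ it is enough that $p\to\infty$. We do not claim that the exponent $\beta$ is optimal when $s<4$.

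\section{Appendix}

Throughout, $C$ denotes constants that depend only on $s$ and on the process. We use the inequality of Burkholder (1973) in the following standard form. If $q>1$ and $d_1,\dots,d_N\in L^q$ are martingale differences, for example independent centered variables, then
\begin{align}\tag{A.1}\label{B}
\|d_1+\dots+d_N\|_q\leq C_q\,N^{1/\min(q,2)}\max_t\|d_t\|_q ,
\end{align}
where $C_q$ depends only on $q$. We apply it with $q=s$ and with $q=s/2\in(1,2]$.

\paragraph{A.1. Independent blocks.}
\textbf{Lemma.} \textit{Assume \eqref{cond}, and let $Y=p^{-1/2}\sum_{j=1}^pX_j$. For each integer $1\leq K\leq p$ there are independent centered variables $\xi_1,\dots,\xi_K$, all functions of $(\varepsilon_t)$, such that}
\begin{align*}
\|\xi_b\|_s\leq CK^{-1/2},\qquad \Big\|Y-\sum_{b=1}^K\xi_b\Big\|_s\leq C(K/p)^a .
\end{align*}

\noindent\textit{Proof.} List the integers as $0,1,-1,2,-2,\dots$, and let $W_h$ be the set of those listed up to and including $h$. It is an interval in $[-|h|,|h|]$ that contains $0$ and has $h$ as an endpoint. Write $\E_A$ for conditional expectation given $(\varepsilon_t)_{t\in A}$, and put
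\begin{align*}
D_{j,h}=\E_{j+W_h}X_j-\E_{j+(W_h\setminus\{h\})}X_j .
\end{align*}
These terms telescope in the order of the list, so $X_j=\sum_hD_{j,h}$ in $L^s$ by martingale convergence. Since $D_{0,h}=\E_{W_h}(X_0-X_0^{[h]})$, stationarity gives $\|D_{j,h}\|_s\leq\delta_{h,s}$.

Integrating out $\varepsilon_{j+h}$ turns $D_{j,h}$ into zero, and $j+h$ is the right endpoint of $j+W_h$ if $h\geq0$ and the left endpoint if $h<0$. For fixed $h$, the $D_{j,h}$ are therefore martingale differences, in increasing or decreasing order of $j$ respectively. By \eqref{B}, for every finite $J\subset\mathbb Z$,
\begin{align}\tag{A.2}\label{J}
\Big\|\sum_{j\in J}D_{j,h}\Big\|_s\leq C|J|^{1/2}\delta_{h,s}.
\end{align}

Partition $\{1,\dots,p\}$ into intervals $I_1,\dots,I_K$ with at most $2p/K$ elements each, and set
\begin{align*}
\xi_b=\frac1{\sqrt p}\sum_h\ \sum_{j:\ j+W_h\subset I_b}D_{j,h}.
\end{align*}
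Each $\xi_b$ is a centered function of $(\varepsilon_t)_{t\in I_b}$, so the $\xi_b$ are independent. By \eqref{J}, $\|\xi_b\|_s\leq CK^{-1/2}\sum_h\delta_{h,s}\leq CK^{-1/2}$. For each $h$, the inner sum omits at most $2|h|$ indices $j$ of $I_b$. Thus at most $\min(p,2|h|K)$ indices are omitted in all, and \eqref{J} gives
\begin{align*}
\Big\|Y-\sum_b\xi_b\Big\|_s\leq C\sum_h\min\Big(1,\frac{2|h|K}p\Big)^{1/2}\delta_{h,s}
\leq C\Big(\frac Kp\Big)^a\sum_h|h|^a\delta_{h,s},
\end{align*}
because $0<a\leq1/2$. The last sum is finite by \eqref{cond}. \hfill$\square$

\paragraph{A.2. Proof of Theorem 3.1.}
We drop the index $i$, so that $n$ stands for $n_i$. The hypothesis implies $p\to\infty$, and hence
\begin{align*}
v:=\E Y^2=\frac{\one\Sigma\one^T}{p}=\sum_{|j|<p}\Big(1-\frac{|j|}p\Big)\gamma(j)\to\sigma^2 .
\end{align*}
Apply the lemma with $K=\lceil p^{1/3}\rceil$, and put $T_b=\xi_1+\dots+\xi_b$ and $T=T_K$. Then $\|Y-T\|_s\leq Cp^{-2a/3}$, and $\|T_b\|_s\leq C$ by \eqref{B}. Write $Y^2=Q+R$, where
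\begin{align*}
Q=2\sum_{b=2}^K\xi_bT_{b-1},\qquad R=(Y-T)(Y+T)+\sum_{b=1}^K\xi_b^2 .
\end{align*}
We have $\E Q=0$, so $\E R=v$. The claim concerns only distributions, so we may generate the $n$ observations from independent copies of $(\varepsilon_t)$. This gives i.i.d.\ copies $(Y_l,Q_l,R_l)$ of $(Y,Q,R)$.

\emph{The term $Q$.} Its summands are martingale differences, and by independence $\|\xi_bT_{b-1}\|_s=\|\xi_b\|_s\|T_{b-1}\|_s\leq CK^{-1/2}$. Hence $\|Q\|_s\leq C$ by \eqref{B}. Also
\begin{align*}
\E Q^2=4\sum_{b<b'}\E\xi_b^2\,\E\xi_{b'}^2=2(\E T^2)^2-2\sum_b(\E\xi_b^2)^2\to2\sigma^4,
\end{align*}
since $\E T^2=v+o(1)$ and the last sum is at most $C/K$. As $s>2$, Lyapunov's theorem for triangular arrays gives
\begin{align}\tag{A.3}\label{Q}
\frac1{\sqrt n}\sum_{l=1}^nQ_l\Rightarrow N(0,2\sigma^4).
\end{align}

\emph{The term $R$.} By the Cauchy--Schwarz inequality, and by \eqref{B} for the independent variables $\xi_b^2-\E\xi_b^2$,
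\begin{align*}
\|R-v\|_{s/2}\leq2\|Y-T\|_s\|Y+T\|_s+CK^{2/s-1}\leq Cp^{-2a/3},
\end{align*}
where we used $2/s-1=-2a$. One more application of \eqref{B} gives
\begin{align}\tag{A.4}\label{R}
\Big\|\frac1{\sqrt n}\sum_{l=1}^n(R_l-v)\Big\|_{s/2}\leq Cn^{2/s-1/2}p^{-2a/3}=C\Big(\frac{n^\beta}{p}\Big)^{2a/3}\to0 .
\end{align}

Finally, \eqref{Shat} and \eqref{Zi} show that
\begin{align*}
v\sqrt{2(n-1)}\;Z=\sum_{l=1}^nQ_l+\sum_{l=1}^n(R_l-v)+\big(v-n\overline Y^2\big).
\end{align*}
The last term has $L^1$ norm at most $2v$, because $\E(n\overline Y^2)=v$. Dividing by $\sqrt n$ and using \eqref{Q} and \eqref{R}, we obtain $Z\Rightarrow N(0,1)$. \hfill$\square$

\paragraph{A.3. Proof of Theorem 3.2.}
By Theorem 3.1 and independence, $\mathbf Z=(Z_1,\dots,Z_k)\Rightarrow N(0,I_k)$. Put $u_i=\hat S_i/(\one\Sigma\one^T)-1$ and $\bar u=\sum_i\nu_iu_i/\nu$, and let $\mathbf w$ be the unit vector with coordinates $\sqrt{\nu_i/\nu}$. Under $H_0$,
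\begin{align*}
u_i=\sqrt{2/\nu_i}\;Z_i,\qquad \bar u=\sqrt{2/\nu}\;\mathbf w\cdot\mathbf Z .
\end{align*}
The common factor $\one\Sigma\one^T$ cancels in \eqref{Lk}. With probability tending to one all $|u_i|\leq1/2$, and we may then use $\log(1+x)=x-x^2/2+O(|x|^3)$. The linear terms cancel, leaving
\begin{align*}
L_k=\nu\log(1+\bar u)-\sum_{i=1}^k\nu_i\log(1+u_i)
=|\mathbf Z|^2-(\mathbf w\cdot\mathbf Z)^2+O_P\big(n_{\min}^{-1/2}\big).
\end{align*}
Every subsequence has a further subsequence along which $\mathbf w$ converges to a unit vector. Along it, $L_k$ converges in distribution to the squared length of the projection of a standard normal vector onto a hyperplane of $\mathbb R^k$. That law is $\chi^2_{k-1}$ for every hyperplane, so $L_k\Rightarrow\chi^2_{k-1}$. \hfill$\square$

\end{document}
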